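# An optimal stationary reflected gradient method for variational inequalities that are monotone at a solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial terms are added to the projected reflected gradient method to make it move faster at the same cost. We ask how fast any method of this kind can move. For stationary methods with finite memory and one operator evaluation per iteration, speed is measured by an effective step size $\lambda$. Suppose that the operator is $L$-Lipschitz continuous and monotone at a solution. We prove that convergence on all such problems, from all initial states, forces $\lambda L\le\Lambda:=2\varphi^{-5/2}\approx0.6006$, where $\varphi$ is the golden ratio. Exactly one transfer function allows the whole range $\lambda L<\Lambda$. We realize it by a method with one projection per iteration and self-adaptive step sizes. This method converges weakly for monotone operators, and $R$-linearly under strong monotonicity at the solution. For unconstrained problems that are strongly monotone everywhere, we show that the corresponding constant lies strictly between $\Lambda$ and the value $4/(3\sqrt3)$ predicted by linear problems. Its exact value is left open.

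**Keywords.** Variational inequalities; inertial projection method; optimal step size; weak convergence; linear convergence; Hilbert spaces

**2020 MSC classifications.** 47H05; 47J20; 47J25; 65K15; 65L06

## 1. Introduction

Let $\mathbb H$ be a real Hilbert space, $\mathcal C\subseteq\mathbb H$ and $\mathcal A:\mathbb H\to\mathbb H$. We study the variational inequality problem (VIP)

$$\text{find }x^*\in\mathcal C\text{ such that }\langle\mathcal Ax^*,y-x^*\rangle\ge0\quad\forall y\in\mathcal C,\tag{1}$$

and write $S$ for its solution set.

**Assumption 1.1.** *Our convergence results use the following conditions.*

(a) *$\mathcal C$ is nonempty, closed and convex.*

(b) *$\mathcal A$ is $L$-Lipschitz continuous on $\mathbb H$.*

(c) *$\mathcal A$ is monotone at some $x^*\in S$, that is, $\langle\mathcal Ay-\mathcal Ax^*,y-x^*\rangle\ge0$ for all $y\in\mathbb H$.*

Condition (c) holds when $\mathcal A$ is monotone and $S\neq\emptyset$. For $\mathcal C=\mathbb H$ it is the familiar Minty condition.

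Popov [18] showed that monotone problems can be solved with one evaluation of $\mathcal A$ per iteration. Malitsky [11] also reduced the number of projections to one. His projected reflected gradient method is the case $\theta=0$, $\beta=1$ of

$$x_{n+1}=P_{\mathcal C}\Big(x_n+\theta(x_n-x_{n-1})-\sigma\mathcal A\big(x_n+\beta(x_n-x_{n-1})\big)\Big),\tag{2}$$

and it converges for $\sigma L<\sqrt2-1$. Dong et al. [4] treated $\beta>1$ with small $\theta\ge0$. Thong et al. [24] treated $\beta>\frac12$ with $\theta=0$.

Izuchukwu and Shehu [6] obtained (2) with $\beta=1$ as one of many possible discretizations of a dynamical system. They proved weak and linear convergence results with self-adaptive step sizes and $\theta<\frac17$. Their energy estimates use monotonicity only at a solution; see [6, (32) and (60)].

When $\mathcal C=\mathbb H$, $|\theta|<1$ and $\mathcal A\equiv g$ is constant, the increments of (2) tend to $-\lambda g$, where $\lambda=\sigma/(1-\theta)$. We call $\lambda$ the *effective step size*. Positive inertia increases $\lambda$ for a given $\sigma$, but it also restricts $\sigma$. The step sizes guaranteed in [6] correspond to

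$$\lambda L<(\sqrt2-1)\frac{1-7\theta}{1-\theta}.$$

The range $\lambda L<\frac12$ is known for the forward-reflected-backward method [13], where it is sharp for inclusions [21]. It is also known for the projected reflected gradient method; see the discussion in [3]. Other extrapolation and averaging parameters are studied in [3,12,16,23]. Shehu [20] found the sharp constant $1/\sqrt3$ for the reflected gradient method on unconstrained affine problems, and observed that it is not a ceiling for methods with one evaluation. For linear problems and arbitrary memory, the best speed is governed by the conformal map of a half-disc, which gives the constant $4/(3\sqrt3)\approx0.7698$; see [1,22].

These results concern either particular methods or linear operators. This leads to the following question.

**Question.** If the inertial and reflected terms may use any number of past iterates, with any fixed coefficients, how large can the effective step size be on nonlinear problems, and which method is the best?

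Put

$$\varphi:=\frac{1+\sqrt5}{2},\qquad\Lambda:=2\varphi^{-5/2}=0.60056\ldots.$$

Our contributions are as follows.

- We give a method with one projection, one evaluation and self-adaptive step sizes that covers the range $\lambda L<\Lambda$. Under Assumption 1.1 its residuals are square summable. It converges weakly if $\mathcal A$ is also monotone, and $R$-linearly if $\mathcal A$ is strongly monotone at the solution (Theorems 4.3 and 5.1).
- Our main result is that no stationary method with finite memory and one evaluation has a larger range under Assumption 1.1. Every such method whose transfer function differs from ours fails, from some initial state, on a problem with $\lambda L<\Lambda$ (Theorem 6.4).
- For unconstrained problems that are strongly monotone everywhere, we prove that the best constant lies strictly between $\Lambda$ and $4/(3\sqrt3)$ (Theorem 6.6). Thus full monotonicity can be exploited, but no amount of memory brings a stationary method arbitrarily close to the linear limit.

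Several tools come from earlier work. Frequency-domain multipliers and the homotopy argument in Theorem 6.6 follow Megretski and Rantzer [14]; see [9,19] for their use in analysing and designing optimization methods. Their duality with periodic counterexamples appears in [8], and cycles built from roots of unity appear in [5]. Function-theoretic barriers for explicit multistep methods were developed by Jeltsch and Nevanlinna [7]. The placement of our projection is close in spirit to [10]. To our knowledge, a sharp barrier over all memory lengths has not previously been found for the nonlinear class considered here.

Section 2 collects preliminaries, and Section 3 introduces the class of methods and our algorithm. Sections 4 and 5 treat weak and linear convergence. Section 6 proves the optimality results, and Section 7 concludes.

## 2. Preliminaries

**Definition 2.1.** Let $\eta>0$. The operator $\mathcal A$ is *$\eta$-strongly monotone at $x^*$* if

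$$\langle\mathcal Ay-\mathcal Ax^*,y-x^*\rangle\ge\eta\|y-x^*\|^2\quad\forall y\in\mathbb H.\tag{3}$$

It is *strongly monotone* if (3) holds at every point $x^*\in\mathbb H$ with the same $\eta>0$, and *monotone* if this is true with $\eta=0$.

The metric projection satisfies

$$\langle x-P_{\mathcal C}x,P_{\mathcal C}x-y\rangle\ge0\quad\forall x\in\mathbb H,\ y\in\mathcal C.\tag{4}$$

**Lemma 2.2** (see [2]).

(i) (Minty) *Let $\mathcal A$ be continuous and monotone. If $p\in\mathcal C$ and $\langle\mathcal Ay,y-p\rangle\ge0$ for all $y\in\mathcal C$, then $p\in S$.*

(ii) (Opial) *Suppose that $S\ne\emptyset$, that $\|x_n-p\|$ converges for every $p\in S$, and that all weak cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

(iii) (Kirszbraun) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

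(iv) *If nonnegative sequences satisfy $a_{n+1}\le(1+\varepsilon_n)a_n-b_n$ and $\sum\varepsilon_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

We write $\mathbb D$ for the open unit disc.

**Lemma 2.3** (Julia; see [17]). *Let $\psi$ be holomorphic on $\mathbb D$ with $|\psi|\le1$. Suppose that $\psi(r)=1-\ell(1-r)+o(1-r)$ as $r\uparrow1$, where $\ell\in\mathbb R$. Then $\ell\ge0$ and*

$$|1-\psi(s)|^2\le\ell\,\frac{|1-s|^2}{1-|s|^2}\quad\forall s\in\mathbb D.$$

Throughout, $\delta:=\varphi/2$, $\kappa:=\varphi^3/2$ and $\gamma:=\varphi^4/4$. The relation $\varphi^2=\varphi+1$ gives

$$\gamma=\delta\kappa=\kappa-\frac\delta2=\frac{1+3\delta}2,\qquad\gamma\Lambda^2=\frac1\varphi.\tag{5}$$

## 3. Proposed method

### 3.1. Stationary discretizations

The dynamical system of [6] is

$$\dot x+x=P_{\mathcal C}\big(\theta\dot x+x-\sigma\mathcal A(\dot x+x)\big).$$

Each derivative can be replaced by a difference formula of any length. The next definition includes the explicit methods obtained in this way, as well as methods that reuse old values of $\mathcal A$. It refers only to $\mathcal C=\mathbb H$, because all our counterexamples are unconstrained. The number and position of the projections are therefore unrestricted.

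**Definition 3.1.** A *scheme* is a recursion

$$\xi_{n+1}=\mathbf E\xi_n-\mathbf b\,\mathcal Ay_n,\qquad y_n=\mathbf c^\top\xi_n,\qquad\xi_0\in\mathbb H^p\text{ arbitrary},\tag{6}$$

with $\mathbf E\in\mathbb R^{p\times p}$ and $\mathbf b,\mathbf c\in\mathbb R^p$, whose *transfer function*

$$G(s):=s\,\mathbf c^\top(I-s\mathbf E)^{-1}\mathbf b$$

satisfies $G(s)=\lambda/(1-s)+O(1)$ as $s\to1$ for some $\lambda>0$. The number $\lambda$ is its *effective step size*.

For example, (2) has

$$G(s)=\frac{\sigma s(1+\beta-\beta s)}{(1-s)(1-\theta s)}.$$

Popov's method and the forward-reflected-backward method both have $G(s)=\lambda s(2-s)/(1-s)$.

Put $R:=-1/G$. This rational function has real coefficients, and

$$R(0)=\infty,\qquad R(1)=0,\qquad R'(1)=1/\lambda.\tag{7}$$Call $s\in\mathbb C$ *regular* if $I-s\mathbf E$ is invertible and $G(s)\neq0$. All but finitely many points are regular. We regard $\mathbb C^N$ as the real Hilbert space $\mathbb R^{2N}$.

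**Remark 3.2.** Let $s_1,\dots,s_N$ be regular, and let $y_n=(a_js_j^{-n})_j\in\mathbb C^N$. If

$$\mathcal Ay_n=\big(R(s_j)a_js_j^{-n}\big)_j\quad\forall n,$$

then $\{y_n\}$ is a trajectory of (6). Indeed, in coordinate $j$ one takes $\xi_n=-s_j(I-s_j\mathbf E)^{-1}\mathbf b\,R(s_j)a_js_j^{-n}$.

In particular, for $\mathcal A=\eta I$ with small $\eta$, solving $R(s)=\eta$ gives a trajectory with ratio $1/s=1-\lambda\eta+O(\eta^2)$. Thus $\lambda$ limits the speed on ill-conditioned problems.

### 3.2. The algorithm

> **Algorithm 1.** Choose $z_{-1},z_0\in\mathbb H$, $\lambda_0>0$ and $\mu\in(0,\Lambda)$. For $n=0,1,\dots$:
>
> 1. Compute
> $$w_n=z_n-\tfrac12(z_n-z_{n-1}),\qquad y_n=z_n+\delta(z_n-z_{n-1}).$$
> 2. If $n\ge1$, set
> $$\lambda_n=\min\left\{\lambda_{n-1},\ \frac{\mu\|y_n-y_{n-1}\|}{\|\mathcal Ay_n-\mathcal Ay_{n-1}\|},\ \frac{\mu\|y_n-y_0\|}{\|\mathcal Ay_n-\mathcal Ay_0\|}\right\},$$
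> omitting any quotient with zero denominator.
> 3. Compute
> $$x_{n+1}=P_{\mathcal C}(w_n-\kappa\lambda_n\mathcal Ay_n),\qquad z_{n+1}=z_n+\frac{x_{n+1}-w_n}{\kappa}.$$

**Remark 3.3.** The sequence $\{\lambda_n\}$ decreases to a limit $\lambda\ge\min\{\lambda_0,\mu/L\}>0$. It is constant if $\lambda_0L\le\mu$, so every constant step size $\lambda<\Lambda/L$ is covered.

**Remark 3.4.** For $\mathcal C=\mathbb H$ and constant step size, the inertial term in $w_n$ cancels and $z_{n+1}=z_n-\lambda\mathcal Ay_n$. The transfer function is

$$G_\lambda^*(s):=\frac{\lambda s(1+\delta-\delta s)}{1-s}.\tag{8}$$

This unconstrained recursion belongs to the known family of generalized optimistic gradient methods [15]. The point $w_n$ and the relaxation in Step 3 allow us to keep its whole step size range in the presence of constraints.

## 4. Weak convergence results

Fix $x^*$ as in Assumption 1.1(c), and translate the problem so that $x^*=0$. Define

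$$d_n:=z_n-z_{n-1},\qquad e_n:=d_{n+1}-d_n,\qquad p_n:=(1+\delta)x_{n+1}-\delta x_{n+2},$$

$$g_n:=\lambda_n(\mathcal Ay_n-\mathcal Ax^*),\qquad b_n:=-d_{n+1}-g_n,$$

and

$$W_n:=\|z_n\|^2-\frac{\varphi^2}2\|d_n\|^2+\gamma\|e_n\|^2+2\gamma\langle b_n,e_n\rangle.\tag{9}$$

**Lemma 4.1.** *The iterates of Algorithm 1 satisfy*

$$\begin{aligned}W_n-W_{n+1}={}&2\langle g_n,y_n\rangle+2\langle b_n,p_n\rangle\\&+\gamma\big(\Lambda^2\|y_{n+1}-y_n\|^2-\|g_{n+1}-g_n\|^2+\|b_{n+1}-b_n\|^2\big)\end{aligned}\tag{10}$$

*and*

$$\begin{aligned}W_n={}&\frac1\varphi\|x_{n+1}\|^2+\varphi^2\big(\langle b_n,x_{n+1}\rangle+\langle g_n,y_n\rangle\big)\\&+\frac{\varphi^3}4\big(\|b_n\|^2+\Lambda^2\|y_n\|^2-\|g_n\|^2\big).\end{aligned}\tag{11}$$

**Proof.** Step 3 gives $x_{n+1}=z_n-\frac12d_n+\kappa d_{n+1}$. Comparing the coefficients of $d_n,d_{n+1},d_{n+2}$ with the help of (5), we find $p_n=y_n+\gamma(e_n-e_{n+1})$. Since $g_n+b_n=-d_{n+1}$,

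$$\begin{aligned}2\langle g_n,y_n\rangle+2\langle b_n,p_n\rangle={}&-2\langle d_{n+1},y_n\rangle+2\gamma\langle b_n,e_n-e_{n+1}\rangle\\={}&\|z_n\|^2-\|z_{n+1}\|^2+(1-\delta)\|d_{n+1}\|^2-\delta\|d_n\|^2\\&+\delta\|e_n\|^2+2\gamma\langle b_n,e_n-e_{n+1}\rangle.\end{aligned}\tag{12}$$

Next, $y_{n+1}-y_n=(1+\delta)d_{n+1}-\delta d_n$ and $g_{n+1}-g_n=-e_{n+1}-(b_{n+1}-b_n)$. Hence

$$\|y_{n+1}-y_n\|^2=(1+\delta)\|d_{n+1}\|^2-\delta\|d_n\|^2+\delta(1+\delta)\|e_n\|^2,\tag{13}$$

$$\|b_{n+1}-b_n\|^2-\|g_{n+1}-g_n\|^2=-\|e_{n+1}\|^2-2\langle b_{n+1}-b_n,e_{n+1}\rangle.\tag{14}$$

Add (12), $1/\varphi$ times (13), and $\gamma$ times (14). The coefficients of $\|d_{n+1}\|^2$, $\|d_n\|^2$ and $\|e_n\|^2$ become $\varphi^2/2$, $-\varphi^2/2$ and $\gamma$, respectively. This proves (10).

Substituting $z_n=y_n-\delta d_n$ and $e_n+b_n=-(g_n+d_n)$ into (9) gives

$$W_n=\|y_n\|^2-\varphi\langle y_n,d_n\rangle+\frac{\varphi^3}4\|d_n\|^2+2\gamma\langle g_n,d_n\rangle+\gamma\|g_n\|^2-\gamma\|b_n\|^2.\tag{15}$$

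Since $x_{n+1}+\kappa b_n=y_n-\frac{\varphi^2}2d_n-\kappa g_n$, this can be written as

$$W_n=\frac1\varphi\|x_{n+1}+\kappa b_n\|^2-\gamma\|b_n\|^2+\varphi^2\langle g_n,y_n\rangle+\frac{\varphi^3}4\big(\Lambda^2\|y_n\|^2-\|g_n\|^2\big).$$

Expanding the first square proves (11). ∎

For $n\ge1$, put

$$F_n:=\langle\mathcal Ax^*,x_n\rangle\ge0,\qquad V_n:=W_n-\varphi\lambda_{n-1}F_{n+1},\qquad\varepsilon:=\Lambda^2-\mu^2.$$

**Lemma 4.2.** *Let Assumption 1.1 hold, and let (3) hold with some $\eta\ge0$. There are constants $C_1,C_2>0$ and a summable sequence $\varepsilon_n\ge0$ such that, for all large $n$,*

$$V_{n+1}\le V_n-(2\lambda\eta-\varepsilon_n)\|y_n\|^2-\lambda F_{n+1}-\varepsilon\|y_{n+1}-y_n\|^2,\tag{16}$$

$$V_n\ge C_1\|y_n\|^2-C_2.\tag{17}$$

**Proof.** Take $n$ so large that $\lambda_{n-1}\le\varphi\lambda_n$. We have

$$b_n-\lambda_n\mathcal Ax^*=\kappa^{-1}(w_n-\kappa\lambda_n\mathcal Ay_n-x_{n+1}).$$

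Applying (4) at $x^*=0$ and at $x_{n+2}$, we obtain

$$\langle b_n,x_{n+1}\rangle\ge\lambda_nF_{n+1},\qquad\langle b_n,x_{n+1}-x_{n+2}\rangle\ge\lambda_n(F_{n+1}-F_{n+2}).\tag{18}$$

Therefore

$$\begin{aligned}2\langle b_n,p_n\rangle&\ge(2+\varphi)\lambda_nF_{n+1}-\varphi\lambda_nF_{n+2}\\&\ge\lambda F_{n+1}+\varphi\lambda_{n-1}F_{n+1}-\varphi\lambda_nF_{n+2}.\end{aligned}$$

By Step 2 and Lipschitz continuity,

$$\|g_{n+1}-g_n\|\le\mu\|y_{n+1}-y_n\|+(\lambda_n-\lambda_{n+1})L\|y_n\|.$$

As $\gamma>1$, Young's inequality yields

$$\gamma\big(\Lambda^2\|y_{n+1}-y_n\|^2-\|g_{n+1}-g_n\|^2\big)\ge\varepsilon\|y_{n+1}-y_n\|^2-\varepsilon_n\|y_n\|^2,$$

where $\varepsilon_n$ is a constant multiple of $(\lambda_n-\lambda_{n+1})^2$. Also $\langle g_n,y_n\rangle\ge\lambda\eta\|y_n\|^2$. Inserting these estimates into (10) proves (16).

By (11) and (18), $V_n\ge\frac{\varphi^3}4(\Lambda^2\|y_n\|^2-\|g_n\|^2)$. The last quotient in Step 2 gives

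$$\|g_n\|\le\mu\|y_n-y_0\|+\lambda_0\|\mathcal Ay_0-\mathcal Ax^*\|.$$

Since $\mu<\Lambda$, (17) follows. ∎

**Theorem 4.3.** *Let Assumption 1.1 hold, and let $\{x_n\}$ be generated by Algorithm 1. Then $\|x_n-x^*\|$ converges and*

$$\sum_{n\ge1}\|x_n-P_{\mathcal C}(x_n-\mathcal Ax_n)\|^2<\infty.$$

*If, in addition, $\mathcal A$ is monotone, then $\{x_n\}$ converges weakly to a point of $S$.*

**Proof.** Use Lemma 4.2 with $\eta=0$ and apply Lemma 2.2(iv) to $V_n+C_2$. It follows that $\{V_n\}$ converges, $\{y_n\}$ is bounded, and both $\sum F_n$ and $\sum\|y_{n+1}-y_n\|^2$ are finite. Summing (13) gives $\sum\|d_n\|^2<\infty$.

Consequently $\{b_n\}$ is bounded, $V_n-\|z_n\|^2\to0$ and $x_{n+1}-z_n\to0$. Thus $\|x_n-x^*\|$ converges.

The vectors

$$r_{n+1}:=\mathcal Ax_{n+1}-\mathcal Ay_n-d_{n+1}/\lambda_n$$

are square summable, because $x_{n+1}-y_n$ is a fixed combination of $d_n$ and $d_{n+1}$. By (4),

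$$\langle\mathcal Ax_n-r_n,y-x_n\rangle\ge0\quad\forall y\in\mathcal C.$$

Equivalently, $x_n=P_{\mathcal C}(x_n-\mathcal Ax_n+r_n)$. Hence $\|x_n-P_{\mathcal C}(x_n-\mathcal Ax_n)\|\le\|r_n\|$.

If $\mathcal A$ is monotone, then $\langle\mathcal Ay,y-x_n\rangle\ge\langle r_n,y-x_n\rangle\to0$ for each $y\in\mathcal C$. By Lemma 2.2(i), every weak cluster point lies in $S$. Any point of $S$ can now serve as $x^*$, so Lemma 2.2(ii) completes the proof. ∎

## 5. Linear convergence result

**Theorem 5.1.** *Let Assumption 1.1 hold, and let $\mathcal A$ be $\eta$-strongly monotone at $x^*$. With $\lambda=\lim\lambda_n$, the iterates of Algorithm 1 satisfy*

$$\|x_n-x^*\|^2+\|y_n-x^*\|^2=O(q^n),$$

*where*

$$q:=1-2\left(\frac1{\lambda\eta}+\frac{(3+5\lambda L)^2}{\Lambda^2-\mu^2}\right)^{-1}\in(0,1).$$

*In particular, if $\lambda_0=\mu/L$ with $\mu$ fixed, then $\sqrt q=1-\mu\eta/L+O(\eta^2/L^2)$ as $\eta/L\to0$.*

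**Proof.** Define

$$D_n^2:=\|d_n\|^2+\|d_{n+1}\|^2,\qquad U_n:=V_n+\frac{\varepsilon\varphi^2}2\|d_n\|^2,\qquad\Delta_n:=2\lambda\eta\|y_n\|^2+\frac\varepsilon2D_n^2.$$

By (13),

$$\|y_{n+1}-y_n\|^2\ge\tfrac12D_n^2+\tfrac{\varphi^2}2\big(\|d_{n+1}\|^2-\|d_n\|^2\big).$$

Thus (16) gives, for large $n$,

$$U_{n+1}\le U_n-(1-\varepsilon_n')\Delta_n,\qquad\varepsilon_n':=\frac{\varepsilon_n}{2\lambda\eta}.\tag{19}$$

Since $U_n$ is bounded below, $\sum\Delta_n<\infty$. Hence $y_n\to0$, $d_n\to0$ and $U_n\to0$. It follows from (19) that $U_n\ge\Delta_n/2$ for large $n$.

Insert $b_n=-g_n-d_{n+1}$ into (15), and use $\|g_n\|\le\lambda_nL\|y_n\|$. We have $\varphi^3/4+\varepsilon\varphi^2/2<2$ and $2\sqrt2\gamma<5$. Therefore, for large $n$,

$$\begin{aligned}U_n&\le\|y_n\|^2+(\varphi+2\sqrt2\gamma\lambda_nL)\|y_n\|D_n+2D_n^2\\&\le\Big(\|y_n\|+\frac{3+5\lambda L}2D_n\Big)^2\le\frac{\Delta_n}{1-q}.\end{aligned}$$

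The last step is the Cauchy–Schwarz inequality. Now (19) gives $U_{n+1}\le(q+\varepsilon_n')U_n$. As $\sum\varepsilon_n'<\infty$, both $U_n$ and $\Delta_n$ are $O(q^n)$. Finally, $\|x_{n+1}\|^2+\|y_n\|^2=O(\Delta_n)$. ∎

## 6. Optimality results

In this section $\mathcal C=\mathbb H$ and $\dim\mathbb H<\infty$.

Call a scheme *admissible for $L$* if all its trajectories satisfy $y_n\to x^*$ whenever $\mathcal Ax^*=0$, $\mathcal A$ is strongly monotone at $x^*$, and the Lipschitz constant of $\mathcal A$ is smaller than $L$. Convergence under Assumption 1.1 implies admissibility. Replacing $(\mathbf b,\mathcal A)$ by $(L\mathbf b,\mathcal A/L)$, we may take $L=1$ in the proofs.

We use the notation

$$K:=\{a\in\mathbb C:\operatorname{Re}a\ge0,\ |a|\le1\},\qquad\mathbb E[f]:=\frac1{2\pi}\int_{-\pi}^\pi f(t)\,dt,$$

and

$$T(a):=\frac{1-ia}{1+ia}=\frac{1-|a|^2-2i\operatorname{Re}a}{|1+ia|^2}.\tag{20}$$

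The map $T$ takes the complement of $K$ in the Riemann sphere onto the sector $0<\arg<3\pi/2$, and $T(\infty)=-1$.

### 6.1. Monotonicity at a solution

Inequalities at finitely many points need not extend to a whole space when two conditions must be preserved at once. The next lemma overcomes this by placing the solution far away, in one additional dimension.

**Lemma 6.1.** *Let $y_1,\dots,y_N,g_1,\dots,g_N\in\mathbb R^d$, $N\ge2$, satisfy*

$$\langle g_j,y_j\rangle>0,\qquad\|g_j-g_k\|<\|y_j-y_k\|\quad(j\neq k).$$

*Then there is an operator $\mathcal A$ on $\mathbb R^{d+1}\supset\mathbb R^d$ with $\mathcal Ay_j=g_j$ for all $j$. It has Lipschitz constant smaller than $1$ and is strongly monotone at a zero $x^*$.*

**Proof.** Choose $\epsilon>0$ so that $y_j\mapsto g_j$ is $(1-4\epsilon)$-Lipschitz. Extend this map to $\mathbb R^{d+1}$ by Lemma 2.2(iii), and compose the extension with the projection onto $\operatorname{conv}\{g_j\}$. The resulting map $B$ is $(1-4\epsilon)$-Lipschitz, takes values in $\mathbb R^d$, and is bounded by $M:=\max\|g_j\|$.

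Put $Y:=\{y_j\}$ and

$$\chi(x):=\min\{1,\epsilon\operatorname{dist}(x,Y)/M\},\qquad\Omega:=\{x:\operatorname{dist}(x,Y)\le M/\epsilon\}.$$

Let $x^*$ be orthogonal to $\mathbb R^d$, with large norm $\rho$. Define

$$\mathcal Ax:=(1-\chi(x))Bx+\chi(x)\frac M\rho(x-x^*).$$

Then $\mathcal Ay_j=g_j$. For large $\rho$, also $x^*\notin\Omega$ and $\mathcal Ax^*=0$.

The first term is $(1-3\epsilon)$-Lipschitz. The derivative of the second has norm at most

$$\frac M\rho+\frac\epsilon\rho\max_{x\in\Omega}\|x-x^*\|$$

almost everywhere, and this is at most $2\epsilon$ for large $\rho$. Thus $\mathcal A$ is $(1-\epsilon)$-Lipschitz.

Since $Bx\perp x^*$,

$$\langle\mathcal Ax,x-x^*\rangle=(1-\chi(x))\langle Bx,x\rangle+\chi(x)\frac M\rho\|x-x^*\|^2.$$

The first term is independent of $\rho$, bounded on $\Omega$, and positive in a neighbourhood of $Y$. On the rest of $\Omega$, the second term tends uniformly to infinity with $\rho$. For large $\rho$, the sum is therefore positive on the compact set $\Omega$. Outside $\Omega$ it equals $(M/\rho)\|x-x^*\|^2$. This proves (3) for some $\eta>0$. ∎

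**Lemma 6.2.** *Suppose that a scheme is admissible for $1$. Then $R(\mathbb D)\cap K=\emptyset$. Moreover, there is a function*

$$l(t)=\sum_{k\ge1}c_k(1-\cos kt),\qquad c_k\ge0,\quad\sum_kc_k<\infty,\tag{21}$$

*such that, at every regular point $e^{it}$,*

$$2\operatorname{Re}R(e^{it})+l(t)\big(1-|R(e^{it})|^2\big)\le0.\tag{22}$$

**Proof.** Suppose that $R(\mathbb D)$ meets $K$. By the open mapping theorem, $a=R(s)$ is interior to $K$ for some regular $s\in\mathbb D$. The operator $\mathcal Ax=ax$ on $\mathbb C$ is strongly monotone and has Lipschitz constant $|a|<1$. By Remark 3.2, it has the unbounded trajectory $s^{-n}$. This proves the first assertion.

Now write $R$ for $R(e^{it})$. Consider smooth $2\pi$-periodic functions $\omega\ge0$ that vanish near the finitely many non-regular points, and put

$$J_0(\omega):=\mathbb E[2\omega\operatorname{Re}R],\qquad J_k(\omega):=\mathbb E\big[\omega(1-|R|^2)(1-\cos kt)\big]\quad(k\ge1).$$

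We claim that $\inf_{k\ge0}J_k(\omega)\le0$ for every such $\omega$.

Suppose otherwise. Replace $\mathbb E$ by the average $\mathbb E_N$ over the points $t_j=2\pi j/N$. For smooth $f$ and $0\le k\le N/2$,

$$\big|\mathbb E_N[f\cos kt]-\mathbb E[f\cos kt]\big|\le\sum_{|j|\ge N/2}|\hat f(j)|.$$

Hence, for large $N$, the discrete versions of $J_k(\omega)$ are positive for $0\le k\le N/2$. By symmetry they are positive for $0\le k<N$. Define $N$-periodic sequences in $\mathbb C^N$ by

$$y_n:=\Big(\sqrt{\omega(t_j)/N}\,e^{-int_j}\Big)_j,\qquad g_n:=\Big(R(e^{it_j})\sqrt{\omega(t_j)/N}\,e^{-int_j}\Big)_j,$$

with zero entries where $\omega(t_j)=0$. Then $\langle g_n,y_n\rangle=\mathbb E_N[\omega\operatorname{Re}R]>0$. For $0<k<N$,

$$\|y_{n+k}-y_n\|^2-\|g_{n+k}-g_n\|^2=2\,\mathbb E_N\big[\omega(1-|R|^2)(1-\cos kt)\big]>0.$$

Lemma 6.1 and Remark 3.2 make $\{y_n\}$ a nonconstant periodic trajectory, contradicting admissibility. The claim follows.

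By the Riemann–Lebesgue lemma, $(J_k(\omega))_{k\ge0}$ is a convergent sequence, with limit $\mathbb E[\omega(1-|R|^2)]$. These sequences form a convex cone in the Banach space of convergent sequences. By the claim, this cone misses the open convex cone of sequences with positive infimum.

The Hahn–Banach theorem therefore gives summable coefficients $c_k\ge0$ and $c_\infty\ge0$, not all zero, with

$$\sum_{k\ge0}c_kJ_k(\omega)+c_\infty\lim_kJ_k(\omega)\le0\quad\forall\omega.$$

Equivalently, with $l$ as in (21),

$$2c_0\operatorname{Re}R+(c_\infty+l)(1-|R|^2)\le0$$

at every regular point. Letting $t\to0$ and using $R(1)=0$ shows that $c_\infty=0$. If $c_0=0$, then $l$ vanishes near $0$, which forces all the coefficients to vanish. Thus $c_0>0$, and we divide by it. ∎

The coefficient $c_k$ weighs the Lipschitz inequality between points $k$ iterations apart. The next lemma shows that only $k=1$ is useful. Let $t_0:=\arccos(1/\varphi)$, so that

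$$\tan t_0=\varphi^{1/2},\qquad\cot\frac{t_0}2=\varphi^{3/2},\qquad\frac1{1-\cos t_0}=\varphi^2.$$

Set

$$h(t):=\frac1{1-\cos t}-\varphi^2.$$

**Lemma 6.3.** *Every function $l$ of the form (21) satisfies*

$$\mathbb E[h\arctan l]\ge\tan t_0-\varphi^2t_0.$$

*Equality holds only for $l(t)=\varphi^{3/2}(1-\cos t)$.*

**Proof.** On $[0,\infty)$, the function $Y\mapsto Y-\varphi^2\arctan Y$ has the unique minimizer $\varphi^{1/2}$. Its minimum is $\tan t_0-\varphi^2t_0<0$. We may therefore assume that $c:=\sum c_k>0$. Put

$$l_k:=c(1-\cos kt),\qquad\zeta=X+iY:=\sqrt{1+2ic},\qquad v:=\frac{\zeta-1}{\zeta+1},$$

where $X>1$ and $Y>0$. Then $X^2-Y^2=1$, $XY=c$ and $|v|<1$. Summing a geometric series gives

$$\frac1{1+il_1(t)}=\frac1\zeta\sum_{k\in\mathbb Z}v^{|k|}e^{ikt}.\tag{23}$$

We first show that

$$\mathbb E\Big[\frac{\arctan l_1}{1-\cos t}\Big]=Y,\qquad\mathbb E[\arctan l_1]=\arctan Y.\tag{24}$$

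By (23), the derivatives of the left sides with respect to $c$ are $\operatorname{Re}\frac1\zeta$ and $\operatorname{Re}\frac2{\zeta(\zeta+1)}$. Since $d\zeta/dc=i/\zeta$, these are the derivatives of $Y$ and $2\arg(1+\zeta)$. All four functions vanish at $c=0$. Moreover, $(1+\zeta)^2=2(1+X)(1+iY)$, so (24) follows.

The classical identity

$$\frac1k\sum_{j=0}^{k-1}\frac1{1-\cos(t+2\pi j/k)}=\frac k{1-\cos kt}$$

now gives $\mathbb E[\arctan l_k/(1-\cos t)]=kY$.

Write $l=\sum\pi_kl_k$ with $\pi_k=c_k/c$, and put $Z:=\sum(k-1)\pi_k$. By concavity of $\arctan$ on $[0,\infty)$,

$$\mathbb E\Big[\frac{\arctan l}{1-\cos t}\Big]\ge Y+YZ.\tag{25}$$

If $Z=\infty$, there is nothing more to prove. Otherwise, concavity also gives

$$\arctan l\le\arctan l_1+\frac{l-l_1}{1+l_1^2}.$$

Using (23) and (24), we obtain

$$\begin{aligned}\mathbb E[\arctan l]&\le\arctan Y+c\sum_k\pi_k\operatorname{Re}\frac{v-v^k}\zeta\\&\le\arctan Y+\frac c{|\zeta|}|v||1-v|Z.\end{aligned}\tag{26}$$

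Here $c/|\zeta|\le Y$. Since $|\zeta\pm1|^2=2X(X\pm1)$,

$$|v|^2|1-v|^2=\frac{2(X-1)}{X(X+1)^2}\le\frac{X-1}{2X^2}\le\frac18.$$

Combining (25) and (26) yields

$$\mathbb E[h\arctan l]\ge Y-\varphi^2\arctan Y+\Big(1-\frac{\varphi^2}{\sqrt8}\Big)YZ.$$

As $\varphi^2<\sqrt8$, the inequality follows. Equality requires $Z=0$ and $Y=\varphi^{1/2}$. Then $X=\varphi$ and $c=\varphi^{3/2}$. ∎

**Theorem 6.4.** *If a scheme with effective step size $\lambda$ is admissible for $L$, then*

$$\lambda L\le\Lambda.$$

*If equality holds, its transfer function is $G_\lambda^*$ in (8). Conversely, the scheme $z_{n+1}=z_n-\lambda\mathcal A\big(z_n+\delta(z_n-z_{n-1})\big)$ with $\lambda=\Lambda/L$ is admissible for $L$.*

**Proof.** The last assertion follows from Theorem 5.1 and Remarks 3.3 and 3.4.

Let $L=1$ and consider any admissible scheme. By Lemma 6.2,

$$u(s):=\arg T(R(s))\in(0,3\pi/2)$$

is a bounded harmonic function on $\mathbb D$. It extends continuously to all but finitely many points of the circle. By (7),

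$$u(0)=\pi,\qquad u(r)=\frac2\lambda(1-r)+o(1-r)\quad(r\uparrow1).$$

Write $u$ also for its boundary values. Poisson's formula and Fatou's lemma give

$$\frac2\lambda=\lim_{r\uparrow1}\mathbb E\Big[\frac{(1+r)u}{1-2r\cos t+r^2}\Big]\ge\mathbb E\Big[\frac u{1-\cos t}\Big]=\varphi^2\pi+\mathbb E[hu].\tag{27}$$

Let $l$ be given by Lemma 6.2, and put $\alpha:=\arctan l\in[0,\pi/2)$. By (20), inequality (22) says that $\sin(u-\alpha)\ge0$. Since $0\le u\le3\pi/2$, this means that

$$\alpha\le u\le\alpha+\pi\quad\text{a.e.}$$

The function $h$ is positive for $0<|t|<t_0$ and negative for $t_0<|t|\le\pi$. Consequently, by Lemma 6.3,

$$\begin{aligned}\mathbb E[hu]&\ge\mathbb E[h\alpha]+\int_{t_0}^\pi h(t)\,dt\\&\ge\tan t_0-\varphi^2t_0+\cot\frac{t_0}2-\varphi^2(\pi-t_0).\end{aligned}\tag{28}$$

Together with (27), this gives

$$\frac2\lambda\ge\varphi^{1/2}+\varphi^{3/2}=\varphi^{5/2},$$

that is, $\lambda\le\Lambda$.

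If $\lambda=\Lambda$, both inequalities in (28) are equalities. Hence $l=\varphi^{3/2}(1-\cos t)$ and $u=\alpha+\pi\mathbf 1_{\{|t|>t_0\}}$ almost everywhere. These boundary values determine $u$. Together with $T(R(0))=-1$, they determine $T\circ R$, and hence $G$.

Thus all admissible schemes with $\lambda=\Lambda$ have the same transfer function. One of them has the transfer function $G_\Lambda^*$, which completes the proof. ∎

**Remark 6.5.** A scheme with $G\neq G_\lambda^*$ is not admissible for $\Lambda/\lambda$. It therefore fails on some problem whose Lipschitz constant is smaller than $\Lambda/\lambda$. This applies to (2) for every $\theta\in(-1,1)$ other than $0$, whatever the value of $\beta$.

By Remark 3.2, a fixed scheme that is admissible for $L$ has worst-case linear rate no better than $1-\Lambda\eta/L+O(\eta^2)$. Theorem 5.1 attains this rate with $\Lambda$ replaced by any smaller constant.

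### 6.2. Monotonicity everywhere

The operators constructed in Lemma 6.1 need not be monotone. Let $\Lambda_{\rm mon}$ be the supremum of $\lambda L$ over all schemes whose trajectories converge to the zero of every strongly monotone, $L$-Lipschitz operator on a finite-dimensional space.

**Theorem 6.6.** *We have $\Lambda<\Lambda_{\rm mon}<\dfrac4{3\sqrt3}$.*

**Proof.** Take $L=1$. For $a\in(0,\pi)$, the map

$$M_a(s):=\frac{s-e^{-ia}}{1-e^{-ia}s}$$

takes $\mathbb D$ onto the upper half-plane. It satisfies $M_a(0)=e^{i(\pi-a)}$ and $M_a(1)=1$. Its argument on the circle is $\pi\mathbf 1_{\{|t|>a\}}$.

*Step 1: the upper bound.* Put $\Lambda_0:=4/(3\sqrt3)$. Suppose that there are schemes with the required convergence property, with functions $R_j$ and effective step sizes satisfying $\liminf\lambda^{(j)}\ge\Lambda_0$. The first paragraph of the proof of Lemma 6.2 shows that $R_j(\mathbb D)\cap K=\emptyset$.

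The function $\Phi:=T^{-1}(M_{\pi/3}^{3/2})$ maps $\mathbb D$ conformally onto the complement of $K$. It satisfies $\Phi(0)=\infty$, $\Phi(1)=0$ and $\Phi'(1)=1/\Lambda_0$. By Schwarz's lemma, $\psi_j(s):=\Phi^{-1}(R_j(s))/s$ has modulus at most $1$. Lemma 2.3 applies with $\ell=\Lambda_0/\lambda^{(j)}-1$, and shows that $R_j\to\Phi$ pointwise in $\mathbb D$.

The point $a_1:=\Phi(e^{i\pi/4})$ lies on the open diameter of $K$, and $a_2:=\Phi(e^{3i\pi/4})$ lies on its open arc. Put

$$\nu:=\min\{1-|a_1|,\operatorname{Re}a_2,\tfrac12\}>0,\qquad a_k':=(1-\tau)a_k+\frac\tau2,\qquad\epsilon:=\frac13\sqrt{\frac{\nu\tau}2}.$$

Choose $\tau\in(0,1)$ so small that $|a_k'-a_k|<\epsilon$ for $k=1,2$. Then

$$\operatorname{Re}a_1'=\frac\tau2,\qquad\operatorname{Re}a_2'\ge\nu,\qquad|a_1'|\le1-\nu,\qquad|a_2'|\le1-\frac\tau2.$$

Choose $r<1$ close to $1$ so that $s_1=re^{i\pi/4}$ and $s_2=re^{3i\pi/4}$ are regular for all the schemes and $|\Phi(s_k)-a_k'|<\epsilon$. For a sufficiently large $j$, the numbers $\epsilon_k:=R_j(s_k)-a_k'$ satisfy $|\epsilon_k|<\epsilon$.

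The map $\mathcal N(\rho e^{it}):=\rho e^{3it}$ is $3$-Lipschitz on $\mathbb C$, and it interchanges $s_1^{-n}$ and $s_2^{-n}$. Define an operator on $\mathbb C^2$ by

$$\mathcal A(x_1,x_2):=\big(a_1'x_1+\epsilon_1\mathcal N(x_2),\ a_2'x_2+\epsilon_2\mathcal N(x_1)\big).$$

Suppose that the coordinates of $x-x'$ have moduli $\rho_1,\rho_2$. Then

$$\langle\mathcal Ax-\mathcal Ax',x-x'\rangle\ge\frac\tau2\rho_1^2+\nu\rho_2^2-3(|\epsilon_1|+|\epsilon_2|)\rho_1\rho_2.$$

This form is positive definite because $9\epsilon^2=\nu\tau/2$. The Lipschitz constant of $\mathcal A$ is at most the norm of

$$\begin{pmatrix}1-\nu&3\epsilon\\3\epsilon&1-\tau/2\end{pmatrix},$$

whose eigenvalues are $1$ and $1-\nu-\tau/2$. Thus $\mathcal A$ is strongly monotone and $1$-Lipschitz. By Remark 3.2, $(s_1^{-n},s_2^{-n})$ is an unbounded trajectory of scheme $j$. This contradiction proves that $\Lambda_{\rm mon}<\Lambda_0$.

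*Step 2: a scheme with $\lambda>\Lambda$.* We use monotonicity between points six iterations apart. For $\tau>0$, put

$$l:=\varphi^{3/2}(1-\cos t),\qquad m:=1+\tau(1-\cos6t),\qquad\alpha:=\arctan\frac lm,\qquad a:=\mathbb E[\alpha].$$

As a polynomial in $\cos t$, the function $m+il$ has no roots in $[-1,1]$. Write its roots as $(v_j+v_j^{-1})/2$ with $|v_j|<1$. Then

$$m+il=P(e^{it})P(e^{-it}),\qquad P(s):=\prod_j\frac{1-v_js}{1-v_j}.$$

With $P^*(s):=\overline{P(\bar s)}$, define

$$Q:=\frac P{P^*}M_a,\qquad R:=T^{-1}(Q).$$

Since $|Q|=1$ on the real axis, the rational function $R$ has real coefficients. The bounded harmonic function $u=\arg Q$ has boundary values $\alpha+\pi\mathbf 1_{\{|t|>a\}}$, whose mean is $\pi$. It follows that $R(0)=\infty$, $R(1)=0$, and $R$ omits the interior of $K$ on $\overline{\mathbb D}$. By (20),

$$2m\operatorname{Re}R+l(1-|R|^2)=0\quad\text{a.e. on the circle.}\tag{29}$$

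Take a minimal realization (6) of $G=-1/R$. Since $u=O(t^2)$ near $t=0$, dominated convergence in (27) shows that this is a scheme with

$$\frac2\lambda=\mathbb E\Big[\frac\alpha{1-\cos t}\Big]+\cot\frac a2.$$

At $\tau=0$, (24) gives $a=t_0$ and $\lambda=\Lambda$. In (23) we now have $\zeta=\varphi+i\varphi^{1/2}$ and $v=\varphi^{-2}+i\varphi^{-5/2}$. Moreover,

$$\frac{hl}{1+l^2}=\operatorname{Re}\frac{-i\varphi\zeta}{1+il}.$$

Therefore

$$\frac d{d\tau}\frac2\lambda\bigg|_{\tau=0}=-\mathbb E\Big[\frac{hl}{1+l^2}(1-\cos6t)\Big]=\varphi\operatorname{Im}v^6.$$

This is negative because $\pi/6<\arg v<\pi/4$. Fix a small $\tau>0$ for which $\lambda>\Lambda$.

*Step 3: convergence of this scheme.* Let $\mathcal A$ be $\eta$-strongly monotone and $1$-Lipschitz, with $0<\eta\le\frac12$. First suppose that $\mathcal A0=0$. For $\vartheta\in[0,1]$, the operator

$$\mathcal A_\vartheta:=\tfrac12I+\vartheta\big(\mathcal A-\tfrac12I\big)$$

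has the same properties.

The function $G_0:=1/(\frac12-R)$ is analytic on $\overline{\mathbb D}$ and vanishes at $0$. Let $G_0*$ denote convolution with its Taylor coefficients. Consider the explicit recursion

$$y=f-G_0*\big(\mathcal A_\vartheta y-\tfrac12y\big).\tag{30}$$

A trajectory for $\mathcal A$ satisfies (30) with $\vartheta=1$, where $f$ is the trajectory for $\frac12I$ from the same initial state. By minimality and the location of the poles of $G_0$, this $f$ belongs to $\ell^2$.

Extend sequences by zero to negative indices, and define a bounded quadratic form on $\ell^2\times\ell^2$ by

$$\begin{aligned}\Pi(y,g):=\sum_n\Big(&2\langle g_n,y_n\rangle+\tau\langle g_n-g_{n-6},y_n-y_{n-6}\rangle\\&+\frac{\varphi^{3/2}}2\big(\|y_n-y_{n-1}\|^2-\|g_n-g_{n-1}\|^2\big)\Big).\end{aligned}$$

Suppose that $f,y\in\ell^2$ satisfy (30), and put $g=\mathcal A_\vartheta y$. Then $\Pi(y,g)\ge2\eta\|y\|^2$. By (30), the Fourier transform of $g-f/2$ is $R$ times that of $y-f$. Parseval's identity and (29) give $\Pi(y-f,g-f/2)=0$. Subtracting, we obtain

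$$2\eta\|y\|^2\le C\|f\|(\|y\|+\|f\|).$$

Hence $\|y\|\le C'\|f\|$, with $C'$ independent of $\vartheta$ and $f$.

Suppose that, for some $\vartheta$, the solution of (30) lies in $\ell^2$ for every $f\in\ell^2$. This is true for $\vartheta=0$. By causality, $\|y\|_N\le C'\|f\|_N$ then holds for arbitrary $f$, where $\|\cdot\|_N$ is the norm of the first $N$ terms. A solution for $\vartheta'$ solves the equation for $\vartheta$ with a modified $f$, so

$$\|y\|_N\le C'\Big(\|f\|_N+\tfrac32|\vartheta'-\vartheta|\,\|G_0\|_\infty\|y\|_N\Big).$$

The property therefore passes to all $\vartheta'$ within a fixed distance of $\vartheta$, and reaches $\vartheta=1$ in finitely many steps. Thus $y\in\ell^2$ and $y_n\to0$.

Finally, $G$ has a pole at $1$. By minimality, there is a vector $\mathbf e$ with $\mathbf E\mathbf e=\mathbf e$ and $\mathbf c^\top\mathbf e=1$. Subtracting $\mathbf e\,x^*$ from the state reduces a general zero $x^*$ to the case $x^*=0$. Hence $\Lambda_{\rm mon}\ge\lambda>\Lambda$. ∎

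## 7. Final remarks

For Lipschitz operators that are monotone at a solution, the largest effective step size of a stationary method with finite memory and one evaluation is $2\varphi^{-5/2}/L$, as a supremum. Algorithm 1 covers the whole range below this value for every closed convex feasible set. Longer memory gains nothing in this class, and any inertia that changes the unconstrained transfer function makes the range strictly smaller.

The counterexamples use suitably chosen initial states, and their dimension may depend on the scheme. Our barriers do not cover methods whose coefficients vary with the iteration, beyond cases where they remain constant on the counterexample. The scheme that exceeds $\Lambda$ in Theorem 6.6 is analysed only for unconstrained strongly monotone problems. We have not determined $\Lambda_{\rm mon}$, nor whether constraints lower it.
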